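# The Minimax Error of Fixed Budget Best Arm Identification with Combinatorial Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed budget best arm identification (BAI) when the agent plays a subset of $K$ arms and sees only the average of their rewards. Parupudi and Ghatak bounded the error probability for instances whose sub-optimality gaps are known and agree to within a relative difference of $2/K$, and they asked for a lower bound. We remove the restriction and the side information, and we prove matching lower bounds. Suppose that the rewards are Gaussian with variance $\sigma^2$ and that the gaps lie in $[\Delta,\Delta+w]$. Put $T_c=Kw/(\Delta+w)$. Up to universal constants, the least budget that guarantees error $\delta\le 1/3$ is
$$\ln K+\frac{K\sigma^2}{\Delta^2}\ln\frac1\delta+\min\Big\{T_c,\ \frac{Kw^2}{\Delta^2}\ln\frac1\delta\Big\}.$$
For many arms and budgets $T\gg\ln K$, we also find the exact error exponent on each side of $T_c$. It is $T\Delta^2/(2K(\sigma^2+w^2/4))$ for $T\ll T_c$ and $T\Delta^2/(2K\sigma^2)$ for $T\gg T_c$. One algorithm attains both without knowing the means, the gaps or the variance. On the instances covered by the earlier theorem, the exponent improves by a factor of at least $(2-o(1))\log_2K$.

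## I. Introduction

A bandit instance $\nu$ has $K\ge2$ arms with means $\mu_1,\dots,\mu_K$ and a unique best arm $a^*$. Under *combinatorial exploration* [1], the agent picks a non-empty set $S_t\subseteq[K]$ in slot $t$, using its past observations and its own randomness. Each arm in $S_t$ draws a fresh independent reward, and only the average $Y_t$ of these rewards is revealed. The usual *single-play* model is the case $|S_t|=1$.

In the fixed budget problem, the agent recommends an arm $\hat a$ after at most $T$ slots. We write $p^{\mathcal A}(T)=\mathbb P_\nu(\hat a\ne a^*)$ for the error probability of an algorithm $\mathcal A$. Throughout, the gaps of the sub-optimal arms lie in an interval $[\Delta,\Delta+w]$, and $H_3=K/\Delta^2$.

### A. Related Works

For single plays, Successive Rejects [2] and Sequential Halving [3] are the standard fixed budget algorithms. Carpentier and Locatelli [4] showed that a $\log K$ loss in their instance-dependent exponents is unavoidable; see [5], [6] for recent work in this direction. The worst-case order $H_3\ln(1/\delta)$ for bounded rewards is due to [7], [8]. Hassidim, Kupfer and Singer [9] obtained the constant $1/2$ in front of it for $\delta\ge1/K$, with a matching lower bound for elimination algorithms. Every single-play algorithm needs a budget of order $K$.

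Pooled observations allow much smaller budgets. When $w=0$, the problem is that of locating the only non-zero entry of a vector. Compressive binary search (CBS) [10], with the schedule of Malloy and Nowak [11], does this with signed queries and exponent $T/(16H_3\sigma^2)$. Lower bounds for exactly sparse vectors appear in [10], [12].

Sparse recovery treats a non-zero background by random bucketing [13]. Its lower bounds plant a spike in a Gaussian background, for adaptive queries in [14] and for non-adaptive queries with small failure probability in [15]. A Gaussian background fits in an interval of length $w$ only if its variance is $O(w^2/\ln K)$. These constructions therefore lose a logarithmic factor in our problem.

The closest work is that of Parupudi and Ghatak [1], who introduced the present model. Their rapid exploration (RE) algorithm tests $\log_2K$ fixed groups of arms against a known threshold. We recall their theorem in Section II.

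### B. Motivation and Contributions

The guarantee for RE requires $w=O(\Delta/K)$, as well as knowledge of the best mean and the range of the gaps. Its exponent carries a factor $1/\log_2K$, and [1] leaves the lower bound open. Our contributions are the following.

- **An algorithm without separability or side information.** Pooled elimination (PE) works for every $w$ and has no $\log K$ loss (Theorem 2). A simpler version has explicit constants (Theorem 1).
- **Lower bounds for all adaptive algorithms.** These hold even when the agent has the side information used by RE (Theorem 3). The main step shows that, for budgets well below a critical value $T_c$, the spread of the means acts as additional noise of variance $w^2/4$.
- **The minimax budget and exponent.** We determine the budget up to universal constants for all parameter values (Corollary 1). We determine the exponent, including its constant, on both sides of $T_c$ (Corollary 2).

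The algorithm combines known ideas: halving [3], [7], random bucketing [13], the schedule of [11], and one long screening pass as in [9]. The ideas borrowed for the lower bound are credited where they are used.

## II. Preliminaries

Let $\mu_{[1]}=\mu_{a^*}$. Fix $\Delta>0$ and $w\ge0$ with $\Delta\le\mu_{[1]}-\mu_a\le\Delta+w$ for all $a\neq a^*$. This restricts nothing, since one may take $\Delta=\Delta_{\min}$ and $w=\Delta_{\max}-\Delta_{\min}$, where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest gaps. For $\sigma>0$, define
$$T_c=\frac{Kw}{\Delta+w},\qquad E_0=\frac{T}{2H_3\sigma^2},\qquad E_w=\frac{T}{2H_3(\sigma^2+w^2/4)} .$$
We call $T_c$ the *critical budget*. It enters the upper bounds through the following implication, valid for $0\le\gamma\le1$:
$$bT_c\le\gamma K\quad\Longrightarrow\quad (b-1)w\le\gamma\Delta. \tag{1}$$
In words, once the arms are split into more than $T_c$ equal groups of size $b$, the best arm's companions cannot cancel its advantage.

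The upper bounds only need each reward $X$ to be $\sigma$-sub-Gaussian, that is, $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We call $\sigma^2$ the variance proxy.

Let $p^*(T)$ be the infimum over algorithms of the worst-case error probability on Gaussian instances with variance $\sigma^2$, a given $\mu_{[1]}$, and gaps in $[\Delta,\Delta+w]$. Here the algorithm may depend on $\mu_{[1]},\Delta,w$ and $\sigma$. Let $T^*(\delta)=\min\{T:p^*(T)\le\delta\}$.

The main theorem of [1] uses $H_4=(\Delta_{\min}+\Delta_{\max})^{-2}$ and the separability assumption
$$\Delta_{\min}-(1-2/K)\Delta_{\max}\ \ge\ K^{-1}\sqrt{\eta/H_4},\qquad 0<\eta\le1. \tag{2}$$
It states that, for Gaussian rewards,
$$p^{\rm RE}(T)\le\sqrt{\frac{4H_4\sigma^2K\log_2^3K}{\pi\eta T}}\ \exp\Big(-\frac{\eta T}{16H_4\sigma^2K\log_2K}\Big). \tag{3}$$

*Remark 1.* The left side of (2) equals $\Delta_{\max}(2-T_c)/K$, so separability forces $T_c<2$. The left side is also at most $2\Delta_{\min}/K$, which gives $\eta/H_4\le4\Delta_{\min}^2$. The exponent in (3) is therefore at most $E_0/(2\log_2K)$.

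Table I compares bounds of the form (leading term) $\times\exp(-T/\text{exponent term})$.

**Table I. Bounds for Gaussian rewards.** The rows for PE assume $K\ge C_\epsilon$ and $T\ge C_\epsilon\ln K$.

| Bound | Range | Leading term | Exponent term |
|---|---|---|---|
| Uniform exploration | $T$ a multiple of $K$ | $K-1$ | $4H_3\sigma^2$ |
| RE [1] | $T_c<2$ | see (3) | at least $4H_3\sigma^2\log_2K$ |
| CBS [11] | $w=0$, $T\ge2\log_2K$ | $3/2$ | $16H_3\sigma^2$ |
| PE | $T\ge C_\epsilon T_c$ | $C_\epsilon$ | $2H_3\sigma^2/(1-\epsilon)$ |
| Lower bound | all $T$ | $1/6$ | $2H_3\sigma^2(K-1)/(K+1)$ |
| PE | any $T_c$ | $C_\epsilon$ | $2H_3(\sigma^2+w^2/4)/(1-\epsilon)$ |
| Lower bound | $T\le c_\epsilon T_c$ | $c_\epsilon$ | $2H_3(\sigma^2+w^2/4)/(1+\epsilon)$ |

## III. PE Algorithm

### A. Arm Grouping and Elimination Strategy

The basic step $\mathrm{Round}(b,d,k)$ acts on a set of $n$ active arms. It orders them uniformly at random and cuts off $m=\lfloor n/b\rfloor$ groups of $b$ consecutive arms. Each group is played $d$ times. The $k$ groups with the largest average observations stay active, with ties broken arbitrarily. The fewer than $b$ ungrouped arms also stay active.

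**Lemma 1.** *Suppose that $a^*$ is active, and let $r$ be an integer with $1\le r\le k<m$. The round discards $a^*$ with probability at most $\binom{m-1}{r}\binom kr^{-1}e^{-\max\{\Gamma_1,\Gamma_2\}}$, where*
$$\Gamma_1=\frac{d\,\big(\Delta-(b-1)w\big)_+^2}{2b(1+1/r)\sigma^2},\qquad \Gamma_2=\frac{\Delta^2}{2b\big[(1+1/r)\sigma^2/d+(1+4/r)w^2/4\big]} .$$

*Proof.* The proof is in Appendix A. ∎

### B. Pooled Halving

**Algorithm 1 (PH).** The input is a set of $N$ arms, with $N$ a power of two, and a budget $T_0+2\log_2N$ with $T_0\ge0$. For $j=1,\dots,\log_2N$:

1. Set $n_j=N2^{1-j}$ and $t_j=2+\lfloor j2^{-j-1}T_0\rfloor$.
2. Let $m$ be the largest power of two not exceeding $\min\{n_j,t_j\}$.
3. Run $\mathrm{Round}(n_j/m,\ \lfloor t_j/m\rfloor,\ m/2)$.

Recommend the one remaining arm.

The budget is respected because $\sum_{j\ge1}j2^{-j-1}=1$.

### C. Initial Screening

To reach the optimal constant, we spend almost the whole budget on one round that discards most of the arms.

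**Algorithm 2 (PE).** The input is $K$, $T$ and an integer accuracy parameter $r\ge8$, with $K\ge512r^3$ and $T\ge1024r^2+2r\log_2K$.

1. Set $T_1=\lfloor(1-2/r)T\rfloor$. Let $N$ be the largest power of two not exceeding $K/(64r)$.
2. If $T_1\ge rK$, set $b=1$ and $d=\lfloor T_1/K\rfloor$. Otherwise set $d=\lceil rT_1/K\rceil$ and $b=\lceil dK/T_1\rceil$.
3. Run $\mathrm{Round}(b,d,k)$ on all the arms, with $k=\lfloor N/b\rfloor-1$.
4. Restore arbitrary discarded arms until exactly $N$ are active. Run PH on these arms with budget $T-T_1$.

Step 3 uses at most $Kd/b\le T_1$ slots and leaves fewer than $N$ arms. Neither algorithm uses $\mu_{[1]}$, $\Delta$, $w$ or $\sigma$.

## IV. Probability of Error with Gaussian Rewards Without Knowledge of $\mu_{[1]}$

We first analyse PH on $N=K$ arms. In round $j$ we have $md\ge t_j/2$, so
$$\frac db=\frac{md}{n_j}\ge\frac{jT_0}{8K}.$$
Apply Lemma 1 with $r=1$. The leading factor is $(m-1)/(m/2)<2$. There are two cases.

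- If $b=1$, then $\Gamma_1\ge jT_0/(32H_3\sigma^2)$.
- If $b\ge2$, then $m\le t_j<2m$, so $d=1$ and $\Gamma_2\ge jT_0/(32H_3(\sigma^2+w^2))$. If also $T_0>16T_c$, then (1) applies with $\gamma=8T_c/T_0$. It gives
$$\Gamma_1\ge\frac{j(1-\gamma)^2T_0}{32H_3\sigma^2}\ge\frac{j(T_0-16T_c)}{32H_3\sigma^2}.$$

Round $j$ therefore discards $a^*$ with probability at most $2e^{-jx}$, where $x$ is the exponent in (4) below. Since $\min\{1,\sum_{j\ge1}2e^{-jx}\}\le3e^{-x}$, we have proved the following.

**Theorem 1.** *Let $K$ be a power of two and $T_0=T-2\log_2K\ge0$. For $\sigma$-sub-Gaussian rewards,*
$$p^{\rm PH}(T)\le3\exp\Big(-\frac1{32H_3}\max\Big\{\frac{T_0}{\sigma^2+w^2},\ \frac{T_0-16T_c}{\sigma^2}\Big\}\Big). \tag{4}$$

We now turn to PE and bound the error of its two phases.

*The halving phase.* Condition on $a^*$ surviving step 3. Passing from $K$ to $N$ arms divides both $H_3$ and $T_c$ by at least $64r$, and PH is run with $T_0\ge T/r$. By Theorem 1, it fails with probability at most $3e^{-E_w}$. If $T\ge T_c$, it fails with probability at most $3e^{-E_0}$.

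*The parameters of the screening round.* We have $T_1\ge(1-3/r)T\ge T/2$. In the first case of step 2 we have $T_1/K\ge r$, and in the second we have $dK/T_1\ge r$. In each case rounding costs at most a factor $1-1/r$, so
$$d/b\ \ge\ (1-1/r)T_1/K\ \ge\ (1-4/r)T/K. \tag{5}$$
In the second case, either $d=1$ and $b\le2K/T_1$, or $d\ge2$. The latter implies $K/T_1<r$ and hence $b\le2r$. Since $T_1<rK$ in this case, both alternatives give $b\le4r^2K/T$.

In all cases $b\le\max\{2r,2K/T_1\}$. Together with $N>K/(128r)$ and the input conditions, this yields $N/b\ge2r$. Hence $k\ge N/(2b)\ge r$ and $m/k\le256r$. The leading factor in Lemma 1 is thus at most $(em/k)^r\le(256er)^r$.

*The exponent of the screening round.* There are three cases.

- Suppose that $(b-1)w\le\Delta/r$. Then (5) gives $\Gamma_1\ge(1-7/r)E_0\ge(1-7/r)E_w$. By (1), this case occurs whenever $T\ge4r^3T_c$.
- Suppose that $d=1$. Then (5) gives $\Gamma_2\ge(1-8/r)E_w$.
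- Otherwise $d\ge2$ and $2\le b\le2r$, so $\Delta<2r^2w$ and $T<2rK$. Then $E_w\le16r^5$, and the error is trivially at most $e^{16r^5}e^{-E_w}$.

Adding the errors of the two phases proves the main upper bound.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Let $K\ge C_\epsilon$ and $T\ge C_\epsilon\ln K$. On every instance with $\sigma$-sub-Gaussian rewards, PE with $r=\lceil8/\epsilon\rceil$ satisfies*
$$p^{\rm PE}(T)\le C_\epsilon\exp\Big(-\frac{(1-\epsilon)T}{2H_3(\sigma^2+w^2/4)}\Big). \tag{6}$$
*If moreover $T\ge C_\epsilon T_c$, then*
$$p^{\rm PE}(T)\le C_\epsilon\exp\Big(-\frac{(1-\epsilon)T}{2H_3\sigma^2}\Big). \tag{7}$$

*Remark 2.* Under (2) we have $T_c<2$, so the extra condition for (7) holds automatically. By Remark 1, the exponent of (7) is then at least $2(1-\epsilon)\log_2K$ times that of (3).

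## V. Lower Bounds with Gaussian Rewards and Perfect Knowledge of $\mu_{[1]}$

We bound the error averaged over a prior on instances. We may therefore assume that the algorithm is deterministic and uses exactly $T$ slots. Let $\mathbb P_0$ be the law of the observations when all the means equal $\mu_{[1]}-\Delta$. Let $\mathbb P_i$ be the law when arm $i$ is raised to $\mu_{[1]}$. Put $\bar p=K^{-1}\sum_i\mathbb P_i(\hat a\ne i)$.

*Counting.* Under $\mathbb P_i$ we can write
$$Y_t=\mu_{[1]}-\Delta+\frac{\Delta\,\mathbf 1\{i\in S_t\}}{|S_t|}+\frac{\sigma\xi_t}{\sqrt{|S_t|}},$$
with independent standard normal $\xi_t$. Fix $\xi$ and let $i$ vary. Given the past, each observation takes at most two values, so at most $2^T$ different recommendations occur. Hence $\bar p\ge1-2^T/K$.

*Observation noise.* We use a change of measure in the style of [8], [12].

**Lemma 2.** *Suppose that $\ln(d\mathbb P_i/d\mathbb P_0)\ge M_i-V_i/2$ for each $i$, where $V_i\ge0$, $\mathbb E_0M_i=0$ and $\mathbb E_0M_i^2\le\mathbb E_0V_i$. If $\sum_i\mathbb E_0V_i\le2KE$, then $\bar p\ge\frac16\exp\big(-\frac{K+1}{K-1}E\big)$.*

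*Proof.* We have $\bar p\ge K^{-1}\mathbb E_0\sum_{i\ne\hat a}e^{M_i-V_i/2}$. Also,
$$\mathbb E_0\sum_{i\ne\hat a}M_i=-\mathbb E_0M_{\hat a}\ge-\Big(\sum_i\mathbb E_0M_i^2\Big)^{1/2}\ge-\sqrt{2KE}\ge-\frac K2-E .$$
Jensen's inequality, applied to the expectation and the $K-1$ terms together, gives
$$\bar p\ge\frac{K-1}{K}\exp\Big(-\frac{K/2+(K+1)E}{K-1}\Big)\ge\frac1{2e}\exp\Big(-\frac{K+1}{K-1}E\Big).\qquad∎$$

For Gaussian rewards, put $a_{t,i}=\Delta\mathbf 1\{i\in S_t\}/(\sigma\sqrt{|S_t|})$, and let $\xi_t$ be the standardized noise under $\mathbb P_0$. The lemma applies with $M_i=\sum_ta_{t,i}\xi_t$ and $V_i=\sum_ta_{t,i}^2$. Whatever sets are played, $\sum_iV_i=T\Delta^2/\sigma^2=2KE_0$.

*Spread of the means.* Neither argument above uses $w$. In Appendix B we hide the best arm by moving the other means within their interval, so that every observation is unchanged. This gives part (c) of the next theorem; parts (a) and (b) were proved above.

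**Theorem 3.** *The following hold for all $K\ge2$, $T\ge1$, $\sigma>0$, $\Delta>0$ and $w\ge0$.*

*(a) $p^*(T)\ge1-2^T/K$.*

*(b) $p^*(T)\ge\frac16\exp\big(-\frac{K+1}{K-1}\cdot\frac{T}{2H_3\sigma^2}\big)$.*

*(c) For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that $T\le c_\epsilon T_c$ implies*
$$p^*(T)\ge c_\epsilon\exp\Big(-\frac{(1+\epsilon)T}{2H_3(\sigma^2+w^2/4)}\Big).$$

**Corollary 1.** *For all parameter values and all $\delta\le1/3$, up to universal constant factors,*
$$T^*(\delta)\asymp\ln K+H_3\sigma^2\ln\frac1\delta+\min\Big\{T_c,\ H_3w^2\ln\frac1\delta\Big\}.$$

*Proof.* Put $\ell=\ln(1/\delta)\ge1$ and take $\epsilon=1/2$. For $K\ge C_{1/2}$, the upper bound follows from (7) or (6), according to which term attains the minimum. For smaller $K$, play each arm alone $\lfloor T/K\rfloor$ times. The empirical best arm is then wrong with probability at most $K\exp(-\lfloor T/K\rfloor\Delta^2/(4\sigma^2))$, which suffices.

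For the lower bound, let $T=T^*(\delta)$ and $\delta_0=\min\{c_{1/2}^2,1/36\}$. Assume first that $\delta\le\delta_0$. Part (a) gives $T\ge\log_2(2K/3)$. Part (b) gives $3E_0\ge\ell/2$. Part (c) gives either $T>c_{1/2}T_c$ or $3E_w\ge\ell$. So $T$ is at least a constant times each of the three terms.

For $\delta_0<\delta\le1/3$, a majority vote over a constant number of independent runs shows that $T^*(\delta_0)=O(T^*(\delta))$. This reduces the claim to the first case. ∎

Letting $\epsilon\to0$ in Theorems 2 and 3 gives the exact exponents.

**Corollary 2.** *Consider any sequence of parameters with $K\to\infty$ and $T/\ln K\to\infty$.*

*(a) If $T_c/T\to0$ and $E_0\to\infty$, then $\displaystyle\ln\frac1{p^*(T)}=(1+o(1))\frac{T}{2H_3\sigma^2}$.*

*(b) If $T/T_c\to0$ and $E_w\to\infty$, then $\displaystyle\ln\frac1{p^*(T)}=(1+o(1))\frac{T}{2H_3(\sigma^2+w^2/4)}$.*

*Remark 3.* Take $\Delta=1$ and $w=\sigma=K^{-1/3}$, so that $T_c\sim K^{2/3}$. The optimal exponent is asymptotic to $\frac25TK^{-1/3}$ for $K^{1/3}\ll T\ll K^{2/3}$, and to $\frac12TK^{-1/3}$ for $T\gg K^{2/3}$. The guarantees for RE and CBS do not cover this class, and single-play algorithms fail on it for $T\ll K$.

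*Remark 4.* The single-play minimax budget has order $K+H_3\sigma^2\ln(1/\delta)$; compare [7], [8]. By Corollary 1, combinatorial exploration saves an unbounded factor exactly when $K\to\infty$, $w/\Delta\to0$ and $\sigma^2\ln(1/\delta)/\Delta^2\to0$.

## VI. Probability of Error with Bounded Rewards

Rewards in $[0,1]$ are $\frac12$-sub-Gaussian, so Theorem 2 applies with $E_0=2T/H_3$. If $T<C_\epsilon T_c$, then $E_0\le2C_\epsilon$, because $T_c\le K$ and $\Delta\le1$. After enlarging the leading term, (7) therefore holds with no condition on $T_c$.

For a lower bound, let $\Delta<1/2$. Let all the arms be Bernoulli$(1/2)$ under $\mathbb P_0$, and raise arm $i$ to $1/2+\Delta$ under $\mathbb P_i$. The likelihood ratio of one reward $X$ of arm $i$ is $1+4\Delta(X-1/2)$. By exchangeability under $\mathbb P_0$, the likelihood ratio of $Y_t$ given the past is $1+y_{t,i}$, where
$$y_{t,i}=4\Delta(Y_t-1/2)\mathbf 1\{i\in S_t\}\ \ge\ -2\Delta.$$
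Under $\mathbb P_0$ and given the past, $y_{t,i}$ has mean zero and variance $4\Delta^2\mathbf 1\{i\in S_t\}/|S_t|$. Moreover, $\ln(1+y)\ge y-y^2/(2-4\Delta)$ for $y\ge-2\Delta$. Lemma 2 thus applies with $M_i=\sum_ty_{t,i}$ and $V_i=\sum_ty_{t,i}^2/(1-2\Delta)$, and we obtain the following.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $C'_\epsilon$ such that, for rewards in $[0,1]$, $K\ge C'_\epsilon$ and $T\ge C'_\epsilon\ln K$,*
$$p^{\rm PE}(T)\le C'_\epsilon\exp\big(-2(1-\epsilon)T/H_3\big).$$
*For $\Delta<1/2$, every algorithm has error at least $\frac16\exp\big(-\frac{K+1}{K-1}\cdot\frac{2T}{(1-2\Delta)H_3}\big)$ on some Bernoulli instance whose gaps all equal $\Delta$.*

The exponent in [1, Theorem 2] is at most $T/(H_3\log_2K)$, so the gain is again a factor of at least $2(1-\epsilon)\log_2K$. The constant in Theorem 4 is the one reached in [9] with single plays for $\delta\ge1/K$. For many arms and small gaps, no algorithm improves it in the worst case, even with combinatorial exploration.

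## VII. Conclusions and Future Work

The spread of the sub-optimal means affects combinatorial exploration through the critical budget $T_c$. Well below $T_c$ it adds $w^2/4$ to the noise variance, and well above $T_c$ it does not affect the exponent. In these regimes, side information on the best mean and the range of the gaps does not improve the leading order of the exponent.

Several questions remain. We do not determine the exact exponent when $T\asymp T_c$, when $T\asymp\ln K$, or when $K$ is fixed. The constants $C_\epsilon$ are large, and Theorem 1 needs $T\ge2\log_2K$, whereas RE can run with $\log_2K$ slots. Finally, our optimality statements are minimax over a range of gaps. On instances with few close competitors and $T\ge K$, the instance-dependent bounds of [2], [3] can be smaller than ours.

## Appendix A. Analysis of One Round

We prove Lemma 1. Ungrouped arms survive, so by symmetry we condition on $a^*$ lying in group 1. Let $X_l$ be $b$ times the average observation of group $l$, and put
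$$Z=\frac1r\sum_{l=2}^{r+1}X_l-X_1 .$$
If $a^*$ is discarded, at least $k$ other groups have $X_l\ge X_1$. There are then at least $\binom kr$ sets of $r$ such groups. By Markov's inequality and the exchangeability of groups $2,\dots,m$, this has probability at most $\binom{m-1}r\binom kr^{-1}\mathbb P(Z\ge0)$.

Let $\bar Z$ be the mean of $Z$ given the groups. Given the groups, $Z-\bar Z$ has variance proxy $(1+1/r)b\sigma^2/d$. Since $\bar Z\le-\Delta+(b-1)w$ always holds, $\mathbb P(Z\ge0)\le e^{-\Gamma_1}$.

For the second bound we use Hoeffding's result on sampling without replacement [16, Theorem 4]. It implies that a centred sum of $s$ draws without replacement, from numbers in an interval of length $w$, has variance proxy $sw^2/4$.

Let $\bar\mu$ be the average mean of the $n-1$ active sub-optimal arms. Let $U$ be the sum of $\mu_a-\bar\mu$ over the $b-1$ companions of $a^*$. The $n-b$ arms outside group 1 have average mean $\bar\mu-U/(n-b)$. Hence
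$$\bar Z=-(\mu_{[1]}-\bar\mu)-\frac{n}{n-b}\,U+V,$$
where, given group 1, $V$ is centred with proxy $bw^2/(4r)$. The variable $U$ is centred with proxy $(b-1)w^2/4$. Also $n/(n-b)\le1+1/r$, because $n\ge(r+1)b$.

By successive conditioning, $Z$ has mean at most $-\Delta$ and proxy at most
$$(1+1/r)\frac{b\sigma^2}d+\Big[(1+1/r)^2+\frac1r\Big]\frac{bw^2}4 .$$
The bracket is at most $1+4/r$, so $\mathbb P(Z\ge0)\le e^{-\Gamma_2}$. ∎

## Appendix B. Analysis Below the Critical Budget

We prove Theorem 3(c). The algorithm is first run on random means, with no arm of mean $\mu_{[1]}$. For a constant fraction of the arms $i$, we then raise arm $i$ to $\mu_{[1]}$ and move the other means and the noise so that no observation changes. The cost of this move in probability gives the exponent.

### Step 1. Normalization and prior

It suffices to prove the claim for $\epsilon\le1/2$, with $(1+\epsilon)^4$ in place of $1+\epsilon$. Below, $C$ denotes constants that depend only on $\epsilon$ and may change from line to line.

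Since $T_c>0$, we can rescale and shift the rewards so that $w=2$ and $\mu_{[1]}=1+\Delta$. The sub-optimal means then range over $[-1,1]$. Put
$$D=\Delta+2,\qquad \kappa=\frac{DT}K=\frac{2T}{T_c},\qquad \theta=\frac{(1+\epsilon)T}{K(1+\sigma^2)} .$$
By the choice of $c_\epsilon$, we may take $\kappa$ as small as we wish in terms of $\epsilon$. In particular, $T\le K$, and $K\ge2/\kappa$ is large.

If $\sigma^2>1/\epsilon$, then $E_0\le(1+\epsilon)E_w$, and Theorem 3(b) gives the claim. So assume $\sigma^2\le1/\epsilon$. Then
$$T/K\le C\theta,\qquad\theta\le\kappa,\qquad D\theta\le2\kappa. \tag{8}$$

Let $\rho=\epsilon/4$ and $I=[-1+\rho,1-\rho]$. Fix an even, smooth, strictly positive density $f$ on $I$ with variance $v\in[1/(1+\epsilon),1]$. For example, take $f(x)\propto\cosh(Cx)$ with $C$ large. Let $\varphi(g)\propto(\rho^2-g^2)^6$ be a density on $(-\rho,\rho)$.

Draw $\omega=(x,g,\xi)$ with independent coordinates $x_j\sim f$ and $g_j\sim\varphi$ for $j\le K$, and $\xi_t\sim\mathcal N(0,1)$ for $t\le T$. Put $z=x+g\in[-1,1]^K$ and $h_j=\rho-|g_j|$. The choice of $\varphi$ ensures that $\mathbb Eh_j^{-6}\le C$.

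The *design* of a run is the $T\times K$ matrix $A$ with unit rows $\mathbf 1_{S_t}/\sqrt{|S_t|}$. There are finitely many designs. Write $\hat A=[A\ \ \sigma I_T]$. With mean vector $\mu$, we realize the rescaled observations $\sqrt{|S_t|}\,Y_t$ as the coordinates of $\hat A(\mu,\xi)$.

The *reference run* uses $\mu=z$. Denote its design by $A(\omega)$ and its recommendation by $\hat a(\omega)$. *Run $(i,\lambda)$* uses $\mu=z+\lambda(1+\Delta-z_i)e_i$. The instance in run $(i,1)$ belongs to the class and has best arm $i$. It therefore suffices to bound from below
$$\bar p=\frac1K\sum_i\mathbb P\big(\text{run }(i,1)\text{ does not recommend }i\big).$$

### Step 2. Balancing a design

The next lemma is a regularized form of the reweighting theorem of Cohen et al. [17]. We prove it with a log-determinant potential of the kind used in [18].

**Lemma 3.** *For each design $A$ there is $W=\mathrm{diag}(\gamma_1,\dots,\gamma_K,1,\dots,1)$, with $\gamma_j\in(0,1]$, such that the orthogonal projection*
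$$\Pi=W^{1/2}\hat A^\top(\hat AW\hat A^\top)^{-1}\hat AW^{1/2}$$
*satisfies $\Pi_{jj}\le\theta$ for all $j\le K$, and the set $J=\{i\le K:\gamma_i=1\}$ has at least $\epsilon K/2$ elements.*

*Proof.* Minimize $\ln\det(\hat AW\hat A^\top)-\theta\sum_j\ln\gamma_j$ over $(0,1]^K$. The first term is at least $T\ln\sigma^2$, so a minimizer exists. The derivative with respect to $\ln\gamma_j$ is $\Pi_{jj}-\theta$. At the minimizer, therefore, $\Pi_{jj}\le\theta$, with equality for $j\notin J$.

Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of $A\,\mathrm{diag}(\gamma)A^\top$. Their sum is at most $T$. By concavity,
$$(K-|J|)\theta\le\sum_{j\le K}\Pi_{jj}=\sum_t\frac{\lambda_t}{\lambda_t+\sigma^2}\le\frac T{1+\sigma^2}=\frac{K\theta}{1+\epsilon}.\qquad∎$$

Fix one such $W$ for each design. Since $\Pi$ is an orthogonal projection,
$$\|\Pi e_j\|^2\le\theta\quad\text{and}\quad|\Pi_{jk}|\le\theta\qquad(j,k\le K). \tag{9}$$

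### Step 3. The effect of adaptivity

The design depends on $x$, but the perturbation $g$ limits this dependence. The argument is of the max-information type [19].

**Lemma 4.** *Let $\psi:I\to[-B,B]$ have mean zero under $f$, and write $\psi(x)=(\psi(x_j))_{j\le K}$. For each design $A$, let $G_A$ be a positive semidefinite $K\times K$ matrix with $\|G_A\|\le1$ and $\operatorname{tr}G_A\le K\theta$. Then*
$$\mathbb E\,\psi(x)^\top G_{A(\omega)}\psi(x)\le CB^2K\sqrt\theta .$$

*Proof.* Take $B=1$ and condition on $\xi$. Orthonormalize the rows of the design in the order in which they are played. If a row lies in the span of the vectors already constructed, use instead the first coordinate vector outside that span. This produces a $T\times K$ matrix $O_A$ with orthonormal rows. By induction on $t$, the vector $y=O_{A(\omega)}z$ determines all the observations, and hence the design. Also $\|y\|\le\sqrt K$.

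Consequently there are disjoint subsets $\mathcal Y_A$ of the ball of radius $\sqrt K$ in $\mathbb R^T$, not depending on $x$ or $g$, such that $A(\omega)=A$ implies $O_Az\in\mathcal Y_A$.

By the Cauchy–Binet formula, some $T\times T$ minor of $O_A$ has absolute value at least $\binom KT^{-1/2}$. Condition on $x$ and on the coordinates of $g$ outside this minor. This shows that, given $x$, the vector $O_Az$ has density at most $\binom KT^{1/2}\|\varphi\|_\infty^T$. Hence
$$\mathbb P(A(\omega)=A\mid x,\xi)\le\alpha_A:=\binom KT^{1/2}\|\varphi\|_\infty^T\operatorname{vol}(\mathcal Y_A).$$
The ball has volume at most $(2\pi eK/T)^{T/2}$, and $\binom KT\le(eK/T)^T$. So $\sum_A\alpha_A\le(CK/T)^T$.

For fixed $A$, linearize the quadratic form with an independent standard normal vector $\chi$, as in [20]. Hoeffding's lemma gives
$$\mathbb Ee^{\psi(x)^\top G_A\psi(x)/4}=\mathbb Ee^{\chi^\top G_A^{1/2}\psi(x)/\sqrt2}\le\mathbb Ee^{\chi^\top G_A\chi/4}=\det(I_K-G_A/2)^{-1/2}\le e^{K\theta/2}.$$
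Multiplying by $\alpha_A$ and summing over $A$ yields
$$\mathbb E\exp\big(\psi(x)^\top G_{A(\omega)}\psi(x)/4\big)\le(CK/T)^Te^{K\theta/2}.$$
By Jensen's inequality, the expectation in the lemma is at most $4T\ln(CK/T)+2K\theta$. By (8), this is at most $CK\sqrt\theta$. ∎

### Step 4. A displacement that hides arm $i$

Translating the coordinates $x_j$ would push them out of $I$. We move them instead along the normalized Stein kernel
$$\tau(x)=\frac1{vf(x)}\int_x^{1-\rho}yf(y)\,dy,$$
and then project to restore the observations. The use of a projected vector field is inspired by the variational bounds on Fisher information in [21]. The function $\tau$ is smooth on $I$ and vanishes at both endpoints. It satisfies $(f\tau)'(x)=-xf(x)/v$ and, by Fubini's theorem, $\mathbb E\tau(x_1)=1$.

For small $|a|$, the map $x\mapsto x-a\tau(x)$ is an increasing bijection of $I$. By Taylor's theorem, uniformly on $I$,
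$$\ln\frac{f(x-a\tau(x))\,(1-a\tau'(x))}{f(x)}=\frac{ax}v-a^2\Big(\frac1{2v}+\psi_0(x)\Big)+O(|a|^3), \tag{10}$$
for a bounded function $\psi_0$. The fraction on the left has mean one under $f$ for every small $a$. Exponentiating and comparing the coefficients of $a^2$ gives $\mathbb E\psi_0(x_1)=0$.

Fix a design $A$ and an arm $i\in J$. In $\mathbb R^{K+T}$, define
$$F=\mathrm{diag}\big(1-\tau(x_1),\dots,1-\tau(x_K),0,\dots,0\big),\qquad Q=\Pi F\Pi,$$
$$\bar u=W^{1/2}\Pi e_i,\qquad \bar q=W^{1/2}Qe_i .$$
We have $\hat AW^{1/2}\Pi=\hat AW^{1/2}$ and $\gamma_i=1$. It follows that $\hat A\bar u=\hat Ae_i$ and $\hat A\bar q=\hat AF\bar u$.

The agent knows $\mu_{[1]}$, so coordinate $i$ cannot take part in the move. Let $u$ and $q$ be $\bar u$ and $\bar q$ with coordinate $i$ set to zero, and put
$$\beta=\frac{\tau(x_i)\bar u_i+\bar q_i}{1-\bar u_i},\qquad\zeta=q+\beta u .$$
Then $\hat A(u-Fu+q)=(1-\tau(x_i)\bar u_i-\bar q_i)\hat Ae_i$ and $\hat Au=(1-\bar u_i)\hat Ae_i$. Therefore
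$$\hat A\,(u-Fu+\zeta)=\hat Ae_i,\qquad u_i=\zeta_i=0. \tag{11}$$
The vector $u$ depends only on $(A,i)$, and $\zeta$ depends only on $(A,i,x)$.

By (9), $0\le\bar u_i\le\theta$ and $|\bar q_i|\le\|F\|\,\|\Pi e_i\|^2\le C\theta$, so $|\beta|\le C\theta$. Also $|u_j|\le|\Pi_{ji}|$ for all $j$. Hence
$$\|u\|^2\le\theta,\qquad|u_j|\le\theta\ \ (j\le K),\qquad|\zeta_j|\le|Q_{ji}|+C\theta|\Pi_{ji}|\ \ (j\le K+T). \tag{12}$$

### Step 5. The correction $\zeta$ is small for many arms

Now let $i$ be uniform on $[K]$ and independent of $\omega$, and take $A=A(\omega)$. Define the following variables for $i\in J$, and set them to zero otherwise:
$$X_1=\|Qe_i\|^2,\qquad X_2=\Big(\sum_{j\le K}u_j^2\psi_0(x_j)\Big)^2,\qquad X_3=\sum_{j\le K}\zeta_j^2h_j^{-6}.$$

*Bound on $X_1$.* The matrix $M=(\Pi_{jk}^2)_{j,k\le K}$ is positive semidefinite by the Schur product theorem. By (9), its row sums are at most $\theta$ and its entries are at most $\theta^2$. With $\psi=1-\tau$, we have $\sum_i\|Qe_i\|^2\le\operatorname{tr}Q^2=\psi(x)^\top M\psi(x)$. Lemma 4 with $G_A=M/\theta$ gives $\mathbb EX_1\le C\theta^{3/2}$.

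*Bound on $X_2$.* Let row $i$ of $M'$ be $(u_j^2)_{j\le K}$ for $i\in J$, and zero otherwise. Entrywise, $0\le M'\le M$. Hence $\|M'\|\le\theta$ and $\operatorname{tr}(M'^\top M')\le K\theta^3$. Lemma 4 with $G_A=M'^\top M'/\theta^2$ gives $\mathbb EX_2=K^{-1}\mathbb E\|M'\psi_0(x)\|^2\le C\theta^{5/2}$.

*Bound on $X_3$.* For each $j\le K$, (12) shows that the sum of $\zeta_j^2$ over $i\in J$ is at most $2\|Qe_j\|^2+C\theta^2\|\Pi e_j\|^2\le C\theta$. This holds for every $\omega$. So $\mathbb EX_3\le C\theta\,\mathbb Eh_1^{-6}\le C\theta$.

By Lemma 3, $\mathbb P(i\in J,\ i\ne\hat a(\omega))\ge\epsilon/2-1/K\ge\epsilon/3$. By Markov's inequality, for $C$ large enough the event
$$\mathcal G=\{i\in J,\ \ i\ne\hat a(\omega),\ \ X_1\le C\theta^{3/2},\ \ X_2\le C\theta^{5/2},\ \ X_3\le C\theta\}$$
has probability at least $\epsilon/4$.

On $\mathcal G$, (12) gives $\|\zeta\|^2\le C\theta^{3/2}$. For $j\le K$ we have $|Q_{ji}|=|\langle\Pi e_j,Qe_i\rangle|\le\sqrt{\theta X_1}$, and so $|\zeta_j|\le C\theta^{5/4}$. It follows that $(\zeta_j/h_j)^6\le\zeta_j^4X_3\le C\theta^6$. By Hölder's inequality, $\sum_{j\le K}\zeta_j^2/h_j^2\le\|\zeta\|^{4/3}X_3^{1/3}$. In summary, on $\mathcal G$,
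$$\|\zeta\|^2\le C\theta^{3/2},\qquad\max_{j\le K}\frac{|\zeta_j|}{h_j}\le C\theta,\qquad\sum_{j\le K}\frac{\zeta_j^2}{h_j^2}\le C\theta^{4/3}. \tag{13}$$

### Step 6. Change of variables

Fix $A$, $i\in J$ and $\lambda\in\{1,-\epsilon\}$. Put $s=\lambda(1+\Delta-z_i)$, so that $|s|\le|\lambda|D$. Define $\Phi(\omega)=(x',g',\xi')$ by
$$x'_j=x_j-su_j\tau(x_j),\qquad g'_j=g_j-s\zeta_j,\qquad\xi'_t=\xi_t-s(u_{K+t}+\zeta_{K+t}).$$

The pair $(x_i,g_i)$ is unchanged, and it determines $s$. By (8) and (12), $|su_j|\le2\kappa$ for $j\le K$, so each $x_j$ can be recovered from $x_j'$. The vector $x$ determines $\zeta$, and then $g$ and $\xi$ can be recovered. Thus $\Phi$ is smooth and injective. Its derivative is triangular in this order of the coordinates, with determinant $\prod_{j\le K}(1-su_j\tau'(x_j))>0$.

On $\mathcal G$, (8) and (13) give $|s\zeta_j|\le C\kappa h_j\le h_j/2$, so $g'_j\in(-\rho,\rho)$. Let $P$ be the density of $\omega$. On $\mathcal G$, define
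$$R_\lambda=\frac{P(\Phi(\omega))\det\nabla\Phi(\omega)}{P(\omega)},$$
where $\Phi$ is the map belonging to $(A(\omega),i,\lambda)$. Let $\Omega_{i,A}=\{\omega:(\omega,i)\in\mathcal G,\ A(\omega)=A\}$. By the change of variables formula, the integral of $R_\lambda P$ over $\Omega_{i,A}$ is the probability of the image $\Phi(\Omega_{i,A})$.

With $z'=x'+g'$, identity (11) gives $\hat A(z'+se_i,\xi')=\hat A(z,\xi)$. Take $\omega\in\Omega_{i,A}$. By induction on $t$, run $(i,\lambda)$ at $\Phi(\omega)$ plays the same sets and sees the same observations as the reference run at $\omega$. It therefore has design $A$ and does not recommend $i$.

For fixed $(i,\lambda)$, the images belonging to different designs are thus disjoint. For $\lambda=1$ they lie in the error event of run $(i,1)$. Summing over $A$ and averaging over $i$ gives
$$\mathbb E[\mathbf 1_{\mathcal G}R_1]\le\bar p,\qquad\mathbb E[\mathbf 1_{\mathcal G}R_{-\epsilon}]\le1. \tag{14}$$

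### Step 7. The cost of the move

On $\mathcal G$, we expand $\ln R_\lambda$ in $s$. The three blocks of coordinates each contribute a term linear in $s$ and a remainder.

- For $x$, use (10) with $a=su_j$. The remainder is at least $-s^2\big(\frac1{2v}\sum_{j\le K}u_j^2+\sqrt{X_2}+C\kappa\theta\big)$.
- For $g$, we have $(\ln\varphi)''\ge-48/h_j^2$ between $g_j$ and $g_j'$. By (13), the remainder is at least $-Cs^2\theta^{4/3}$.
- For $\xi$, the remainder is $-\frac{s^2}2\sum_{j>K}(u_j+\zeta_j)^2$. By (12) and (13), this is at least $-s^2\big(\frac12\sum_{j>K}u_j^2+C\theta^{5/4}\big)$.

Since $v\le1$ and $\|u\|^2\le\theta$, the remainders sum to at least $-s^2\theta\big(\frac1{2v}+C\kappa^{1/4}\big)$. For small $\kappa$, therefore,
$$\ln R_\lambda\ge\lambda L-\lambda^2\Gamma,\qquad\Gamma=(1+\epsilon)^2D^2\theta/2,$$
where the random variable $L$ does not depend on $\lambda$.

The two values of $\lambda$ let us eliminate $L$:
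$$\ln R_1+\epsilon^{-1}\ln R_{-\epsilon}\ge-(1+\epsilon)\Gamma .$$
By (14) and Markov's inequality, $\mathbb P(\mathcal G,\ R_{-\epsilon}>8/\epsilon)\le\epsilon/8$. So on a subset of $\mathcal G$ of probability at least $\epsilon/8$, we have $R_1\ge(\epsilon/8)^{1/\epsilon}e^{-(1+\epsilon)\Gamma}$. The first inequality in (14) then gives
$$\bar p\ge(\epsilon/8)^{1+1/\epsilon}\exp\big(-(1+\epsilon)^3D^2\theta/2\big).$$
Finally, $D^2\le\Delta^2+4D$, so (8) gives $D^2\theta/2\le(1+\epsilon)E_w+4\kappa$. Hence $\bar p\ge C^{-1}\exp(-(1+\epsilon)^4E_w)$, which proves Theorem 3(c). ∎
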